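# What Dimensionality-reduced Outlier Detection Reveals about a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Outliers on a union of subspaces (UoS) can be detected after all data points are multiplied by one secret random matrix, and this step has been proposed as a privacy measure. We determine what it reveals. The $M$ data points lie around incoherent subspaces of $\mathbb R^N$ of small total dimension, the noise is exchangeable across coordinates and has a Gaussian component, and the projection is Gaussian with $n$ rows. The adversary has unlimited computing power and is even given the unordered columns of the secret matrix. We prove matching upper and lower bounds on its ability to distinguish two datasets. For $n\ll N^{2/3}$ it learns nothing about the clean data beyond their inner products and coordinate sums. The joint coordinate moments of order $\ell\ge3$ begin to leak at $n=N^{1-1/\ell}$, and nothing else leaks until $M$ is exponential in $N/n$. For digital data the protection ends at $\log M=(2+o(1))H/n$, where $H$ is an explicit entropy of the subspaces.**

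Keywords-random projection; data security and privacy; outlier detection; union of subspaces; unicity distance

## I. INTRODUCTION

Face images and motion trajectories are commonly modeled by a Union of Subspaces (UoS), and outlier detection (OD) removes the points that do not fit this model. Such data are often sensitive. In dimensionality-reduced secure outlier detection (DrSOD), Liu, Jiao, Jin, Xiang and Gu [1] therefore give the analyst only a sketch $Y=\Phi X$ of the dataset $X\in\mathbb R^{N\times M}$, where the random matrix $\Phi\in\mathbb R^{n\times N}$ acts as a key. Their evidence for privacy is that a projected face cannot be recognized by eye. This leaves open what an analyst can infer from $Y$.

Three lines of work bear on the question. The first treats compressed sensing as a cipher [2]. A Gaussian matrix used only once reveals only the energy of the signal [3], [4], but OD needs the same matrix for every point. The second obtains differential privacy from random projection [5], [6], which protects a small change in the data rather than the content of the subspaces. The third studies attacks on a reused matrix, notably by independent component analysis (ICA) [7]. Compression does not prevent these attacks. Under nondegeneracy conditions, polynomially many projected samples of independent non-Gaussian noise determine the columns of $\Phi$ up to order and sign, even when $n$ is a small power of $N$ [8], [9].

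Two symmetries give limited protection. By rotation invariance, the law of $Y$ depends only on $X^\top X$, but this Gram matrix includes the noise, which is what ICA exploits. Permutation invariance hides the order of the pixels, but an unordered list of pixel values still identifies a face in a gallery.

In this paper we show that privacy survives the recovery of the columns, and we determine the leakage at every polynomial compression ratio. The sketch reveals finitely many joint moments of the pixel values, and their number increases at $n=N^{2/3},N^{3/4},N^{4/5},\dots$. Datasets that share these moments are indistinguishable in total variation. This remains true for exponentially many points, and we find the exact exponent at which it fails, which is a unicity distance in the sense of Shannon [10].

The security proof is the main contribution. The closest results are the central limit theorems for random projections [11], [12]. A Gaussian approximation is not available over our range of $n$, since higher moments do leak, and we must also handle discrete data observed with exponentially small noise. We show that the unknown pixel order makes the law of the sketch smooth at unit scale, and then exchange the pixels one at a time. The proof borrows three ideas: adding one measurement to a posterior [13], distributing derivatives over the factors of a convolution [14], and Lindeberg's method for exchangeable variables [15]. To our knowledge, the resulting characterization is new.

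## II. PRELIMINARIES

Fix $0<\varepsilon<1/4$. Throughout, $N$ is large and
$$N^{2\varepsilon}\le n\le N^{1-2\varepsilon},\qquad 2\le K\le N^{c},$$
where $c=c(\varepsilon)>0$ is sufficiently small. Constants $C$ depend only on $\varepsilon$, and $a\lesssim b$ means $a\le K^Cb$. Put
$$q=n/N,\qquad L=\lceil2/\varepsilon\rceil,\qquad \Lambda=N^{1-\varepsilon/2}.$$
Then $q^{L/2}\le N^{-2}$. For each constant $C$ that occurs below, $K^CN^{1-\varepsilon}=o(\Lambda)$ and $\Lambda=o(N/K^C)$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{2\to2}$ for the spectral norm. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

### A. Data model and adversary

The dataset and its sketch are
$$X=UA+Z+\tau W,\qquad Y=\Phi X.\tag{1}$$
The columns of $U\in\mathbb R^{N\times r}$ form a basis of the sum of the subspaces, so $r\le md$ for $m$ subspaces of dimension $d$. The coefficient matrix $A\in\mathbb R^{r\times M}$ is arbitrary of rank $r$, and $\tau>0$. The matrices $\Phi,W,Z$ are independent, and $\Phi,W$ are standard Gaussian.

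We assume only that the law of $Z$ is invariant under permutations of its rows. Thus $Z$ may be discrete, heavy-tailed, or dependent across data points. It may contain any number of outliers with exchangeable pixels. Structured outliers can be included as further columns of $U$.

Let $u_1,\dots,u_N\in\mathbb R^r$ be the rows of $U$. Its joint pixel moments are
$$m_\ell(U)=\frac1N\sum_{i=1}^Nu_i^{\otimes\ell}.$$

**Definition 1** *The matrix $U$ is $K$-regular if $r\le K$, all $\|u_i\|\le K$, and $m_2(U)-m_1(U)m_1(U)^\top\succeq K^{-1}I$. It is digital if $QU$ is an integer matrix for some positive integer $Q\le N^{1/\varepsilon}$.*

Regularity is an incoherence condition. No image in the span is concentrated on a few pixels or is nearly constant.

**Definition 2** *Let $G$ consist of the columns of $\Phi$ in uniformly random order. The advantage $\mathrm{Adv}(U,U')$ is the total variation distance between the laws of $(G,Y)$ under $U$ and under $U'$, with the same $A$, $\tau$ and law of $Z$.*

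The adversary thus knows both candidates, all coefficients, the noise law and the unordered key. Upper bounds on $\mathrm{Adv}$ also apply to an analyst who sees only $Y$.

The number of data points enters through the two resolutions
$$\sigma=\frac{\tau}{\|A\|_{2\to2}},\qquad \rho=\Big(\frac{\mathbb E\|\Xi\|^2}{N}\Big)^{1/2},\qquad\text{where }\Xi=(Z+\tau W)A^+ .$$
Here $A^+$ is the pseudoinverse. We speak of the *standard regime* when $\log(1/\sigma)$ and $\log(1/\rho)$ both equal $\frac12\log M+O(\log N)$. For example, this holds if the noise entries are centered and uncorrelated, and if $\tau$, the noise variances and the singular values of $A/\sqrt M$ lie between $N^{-O(1)}$ and $N^{O(1)}$.

### B. Moment distance and entropy

**Definition 3** *Let $w_1=w_2=\sqrt n$ and $w_\ell=(n^\ell/N^{\ell-1})^{1/2}$ for $\ell\ge3$. The moment distance is*
$$D(U,U')=\sum_{\ell\ge1}w_\ell\,\|m_\ell(U)-m_\ell(U')\|.$$

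For $K$-regular matrices, the terms with $\ell\ge L$ have sum $\lesssim N^{-1/2}$.

**Definition 4** *For a subspace $V\subseteq\mathbb R^r$, let $\mathrm{Orb}(V)$ be the number of distinct restrictions $\Pi U|_V$ as $\Pi$ ranges over the permutation matrices. The entropy per dimension of $U$ is*
$$H(U)=\min_{V\ne\{0\}}\frac{\log\mathrm{Orb}(V)}{\dim V}.$$

We will use the following concentration inequality.

**Lemma 1** ([16]) *Suppose a real function $F$ of a uniform permutation of at most $N$ objects changes by at most $b$ under a transposition. Then $\mathbb P(|F-\mathbb EF|\ge t)\le2\exp(-c_0t^2/(Nb^2))$, where $c_0>0$ is universal.*

## III. LEAKAGE OF DIMENSIONALITY REDUCTION

Algorithm 1 extracts moments from the sketch. Our main result shows that, below the unicity distance, no attack does essentially better.

---

**Algorithm 1** Moment extraction

**Input:** Sketch $Y$, coefficients $A$, unordered key $G$, order $\ell$.

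Step I: Averaging.

1. Compute $\widehat\Psi=YA^+/\sqrt N$, with rows $\psi_1,\dots,\psi_n\in\mathbb R^r$.

Step II: Estimation.

2. If $\ell=2$, set $\widehat m_2=\widehat\Psi^\top\widehat\Psi/n$.
3. Otherwise set
$$\widehat m_\ell=N^{\ell/2-1}\binom n\ell^{-1}\sum_{i=1}^N\ \sum_{a_1<\dots<a_\ell}(G_{a_1i}\psi_{a_1})\otimes\dots\otimes(G_{a_\ell i}\psi_{a_\ell}).$$

**Output:** The estimate $\widehat m_\ell$ of $m_\ell(U)$.

---

**Theorem 1** *Let $U,U'\in\mathbb R^{N\times r}$ be $K$-regular, and write $D=D(U,U')$.*

*(a) Suppose that $n\log(1/\sigma)\le N^{1-\varepsilon}$, or that $U,U'$ are digital and $n\log(1/\sigma)\le(1-\varepsilon)\min\{H(U),H(U')\}$. Then*
$$\mathrm{Adv}(U,U')\lesssim D+n/N.$$

*(b) If $\rho\le N^{-2}$, then*
$$1-\mathrm{Adv}(U,U')\lesssim D^{-2}+1/N.$$

*(c) Suppose that $U,U'$ are digital, that $n\log(1/\rho)\ge(1+\varepsilon)H(U)$, and that $U'a$ is not a rearrangement of $Ua$ for any $a\ne0$. Then, whatever the value of $D$,*
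$$1-\mathrm{Adv}(U,U')\lesssim1/N.$$

For bounded $K$, in the common range of (a) and (b), the advantage tends to $0$ when $D\to0$ and to $1$ when $D\to\infty$. The next statement expresses the theorem in terms of $n$ and $M$.

**Corollary 1** *Consider $K$-regular bases in the standard regime, with $K=N^{o(1)}$ and $n=N^{\alpha+o(1)}$, where $0<\alpha<1$. Fix $\delta>0$.*

*1) Let $k=2$ if $\alpha<2/3$, and otherwise suppose $1-\frac1k<\alpha<1-\frac1{k+1}$. Let $M$ exceed a sufficiently large power of $N$, with $\log M\le N^{1-\alpha-\delta}$. Then $\mathrm{Adv}\to0$ if the moments of orders $1,\dots,k$ agree, and $\mathrm{Adv}\to1$ if one of them differs by at least $N^{-o(1)}$.*

*2) For every digital $U$, the basis $U'=(1+1/N)U$ satisfies $D\to0$. For this pair, $\mathrm{Adv}\to0$ if $\log M\le(2-\delta)H(U)/n$, and $\mathrm{Adv}\to1$ if $\log M\ge(2+\delta)H(U)/n$.*

Both parts follow by taking $\varepsilon$ small. For the first, $w_\ell=N^{(1-\ell(1-\alpha))/2+o(1)}$ when $\ell\ge3$. For the second, $D\lesssim\sqrt n/N$, $H(U')=H(U)$, and $\|U'a\|\ne\|Ua\|$ for $a\neq0$. Moreover, $H(U)/n\gg\log N$ by (5) below. Hence the entropy threshold in (a) is exact for every digital basis.

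Equality of $m_1$ and $m_2$ means precisely that the clean datasets $UA$ and $U'A$ have the same column sums and the same Gram matrix. Below $n=N^{2/3}$, nothing more is revealed.

### A. Proof of Theorem 1(a)

We first remove $M$ and $Z$ from the problem. For a matrix $T$ with $r$ columns and $s>0$, consider the observation
$$(G,\Psi),\qquad \Psi=G\Pi T/\sqrt N+sW_0.\tag{2}$$
Here $G$ and $W_0$ are standard Gaussian with $n$ rows, $\Pi$ is a uniform permutation matrix, and the three are independent.

In (1) we may write $\Phi=G\Pi$. The pair $(\Pi Z,\Pi W)$ is independent of $(G,\Pi)$ and has the law of $(Z,W)$. Also, $\tau W$ has the law of
$$\sigma W_1A+W_2(\tau^2I-\sigma^2A^\top A)^{1/2},$$
with $W_1,W_2$ independent and standard Gaussian. Thus $(G,Y)$ can be generated, without knowing $U$, from $G$ and $G(\Pi U+\sigma W_1)/\sqrt N$.

Given $G$, the columns of $GW_1/\sqrt N$ are independent Gaussian vectors with covariance $GG^\top/N$. This matrix dominates $I/4$ except with probability $e^{-N/32}$. It therefore suffices to compare (2) for $T=U$ and $T=U'$, with $s=\sigma/2$.

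The key fact is that the density of $\Psi$ is smooth at a scale independent of $s$.

**Lemma 2** *Let $T$ be $8K$-regular with $N'$ rows, where $N/(2L+4)\le N'\le N$, and let $0<s\le1/N$. Suppose that*

*(i) $n\log(1/(2s))\le N^{1-\varepsilon}$, or*

*(ii) $T$ is digital and $n\log(1/(2s))\le(1-\varepsilon)H(T)$.*

*Let $p(\cdot\mid G)$ be the conditional density of $\Psi$ in (2), and let $S=\nabla\log p(\Psi\mid G)\in\mathbb R^{n\times r}$. Then each column of $S$ has a rotation-invariant law, and $\mathbb E|S_{at}|\lesssim1$ for all $a,t$.*

PROOF OF LEMMA 2 For orthogonal $O$, the map $(G,\Psi)\mapsto(OG,O\Psi)$ preserves the law of (2) and sends $S$ to $OS$. This proves the invariance, and we may take $a=1$.

Subtracting the mean row from $T$ shifts $\Psi$ by a function of $G$. It changes neither $S$ nor the differences of rows, through which alone we use (ii). We therefore assume $m_1(T)=0$.

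*Conditioning on the other rows.* Let $G_-,\Psi_-$ consist of rows $2,\dots,n$. Let $\mu$ be the posterior law of $\Pi$ given these rows, and let $\Pi'$ be a conditionally independent sample from $\mu$. Put
$$\Sigma=T^\top T/N+s^2I,\qquad B_\Pi=\Pi T\Sigma^{-1/2}/\sqrt N,\qquad R=B_\Pi^\top B_{\Pi'}.$$
Both $\Sigma$ and $\Sigma^{-1}$ have norm $\lesssim1$.

The first row $\xi$ of $G$ is independent of $(\Pi,G_-,\Psi_-)$. Let $y$ be the first row of $\Psi$ multiplied by $\Sigma^{-1/2}$. Given $(G,\Psi_-)$, its density $f$ is the $\mu$-mixture of the laws $\mathcal N(B_\Pi^\top\xi,\ I-B_\Pi^\top B_\Pi)$. Factoring $p$ into the density of $\Psi_-$ and the conditional density of the first row gives
$$\mathbb E|S_{1t}|=\mathbb E\|\partial_{\Sigma^{-1/2}e_t}f\|_{L^1}.$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^r$, and let $f_k$ be the degree-$k$ Hermite component of $f/\gamma$. For a unit vector $v$, the operator $\langle v,y\rangle-\partial_v$ maps degree $k$ to degree $k+1$ with norm at most $\sqrt{k+1}$. Hence
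$$\|\partial_vf\|_{L^1}^2\le\int\frac{(\partial_vf)^2}{\gamma}\le\sum_{k\ge0}(k+1)\|f_k\|_{L^2(\gamma)}^2.$$
The Hermite tensors satisfy $\mathbb E[\mathrm{He}_k(y)\mid\xi,\Pi]=(B_\Pi^\top)^{\otimes k}\mathrm{He}_k(\xi)$. The second moment of $\mathrm{He}_k(\xi)$ is $k!$ times the projection onto symmetric tensors. Consequently,
$$\mathbb E\|f_k\|_{L^2(\gamma)}^2=\mathbb E\operatorname{tr}\big(R^{\otimes k}|_{\mathrm{Sym}^k\mathbb R^r}\big)\le\binom{r+k-1}{k}\mathbb E\|R\|_{2\to2}^k.$$
Using $(k+1)\binom{r+k-1}k\le r\binom{r+k}k$, we obtain
$$\mathbb E\|\partial_vf\|_{L^1}^2\le r\,\mathbb E(1-\|R\|_{2\to2})^{-r-1}.\tag{3}$$

Let $\mathcal E=\{\|R\|_{2\to2}>1/(r+1)\}$. Outside $\mathcal E$, the integrand on the right of (3) is at most $4$. It is always at most $(\|\Sigma\|_{2\to2}/s^2)^{r+1}=e^{o(\Lambda)}$, because either hypothesis gives $\log(1/s)\le1+(N\log N)/n$. It remains to prove
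$$\mathbb P(\mathcal E)\le e^{-\Lambda+o(\Lambda)}.\tag{4}$$

*Independent permutations.* Let $\mathbb P_0$ be the law under which $\Pi,\Pi'$ are independent and uniform. Under $\mathbb P_0$ each entry of $R$ is centered, and a transposition changes it by $\lesssim1/N$. Lemma 1 gives $\mathbb P_0(\mathcal E)\le\exp(-N/K^C)$.

If $\Pi Tv=\Pi'Tv$ for some $v\ne0$, then $z=\Sigma^{1/2}v$ satisfies $z^\top Rz=\|z\|^2-s^2\|v\|^2>\|z\|^2/2$, so $\mathcal E$ occurs. The $\mathbb P_0$-probability that $\Pi T$ and $\Pi'T$ agree on a subspace $V$ is $1/\mathrm{Orb}(V)$. It follows that
$$H(T)\ge N/K^C.\tag{5}$$

*Change of measure.* Let $p_-$ be the conditional density of $\Psi_-$ given $G_-$, evaluated at $\Psi_-$. All entries of $\Psi_-$ lie in $[-N,N]$ except with probability $e^{-\Lambda}$. Integrating over this cube gives
$$\mathbb P(p_-\le e^{-\Lambda})\le\big(1+(2N)^{nr}\big)e^{-\Lambda}=e^{-\Lambda+o(\Lambda)}.$$
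If $\gamma_s$ denotes the density of the noise in $\Psi_-$, Bayes' formula reads
$$\mu(\Pi')=\frac{\gamma_s(\Psi_--G_-\Pi'T/\sqrt N)}{N'!\;p_-}.$$
Put $\Delta=T^\top(\Pi-\Pi')^\top(\Pi-\Pi')T/N$. For fixed $\Pi,\Pi'$, the expectation of the numerator is the density at zero of $n-1$ independent $\mathcal N(0,\Delta+2s^2I)$ vectors. Therefore
$$\mathbb P(\mathcal E)\le e^{-\Lambda+o(\Lambda)}+e^{\Lambda}\,\mathbb E_0\big[\mathbf 1_{\mathcal E}\det(\Delta+2s^2I)^{-(n-1)/2}\big].\tag{6}$$

In case (i), the determinant factor is at most $s^{-nr}=e^{o(\Lambda)}$, and (4) follows.

In case (ii), $NQ^2\Delta$ is a positive semidefinite integer matrix, so the product of its nonzero eigenvalues is a positive integer. If $V=\ker\Delta$ has dimension $j$, then
$$\det(\Delta+2s^2I)\ge s^{2j}(NQ^2)^{-r}.$$
The pairs with $j=0$ contribute at most $e^{o(\Lambda)}\mathbb P_0(\mathcal E)$ to the expectation in (6). There are at most $N^{2r}$ possible kernels, since $V^\perp$ is spanned by differences of rows. Each kernel with $j\ge1$ contributes at most
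$$e^{o(\Lambda)}\,s^{-nj}/\mathrm{Orb}(V)\le e^{-\varepsilon jH(T)+o(\Lambda)}.$$
By (5), the total is at most $e^{-2\Lambda}$. This proves (4). ∎

We can now raise the noise level to $s=1/N$. If $\sigma/2\ge1/N$, the observation at level $\sigma/2$ is obtained from the one at level $1/N$ by adding noise. If $\sigma/2<1/N$, apply Lemma 2 to $U$ and to $U'$. A translation by $h$ changes a density by at most $\sum_{a,t}|h_{at}|\,\|\partial_{at}p\|_{L^1}$ in $L^1$. Adding the missing noise therefore changes each law by $\lesssim nr/N\lesssim q$.

Fix a measurable $F$ with $|F|\le1$. For $T\in\mathbb R^{N\times r}$ with rows $t_1,\dots,t_N$, define
$$\varphi(T)=\mathbb E\,F\big(G,\ G\Pi T/\sqrt N+W_0/N\big).$$
This is a smooth symmetric function of the rows. What remains is to show
$$|\varphi(U')-\varphi(U)|\lesssim D+q.\tag{7}$$
Write $\partial_i^k\varphi$ for the tensor of $k$th derivatives in $t_i$.

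**Lemma 3** *Let $T$ be $4K$-regular. Every derivative of $\varphi$ at $T$ of order $k\le L$ that involves at most two rows is $\lesssim q^{k/2}$ in absolute value. Moreover, for $k,k'\ge1$ and total order at most $L$,*
$$\sum_i\|\partial_i^k\varphi(T)\|\lesssim w_k+q,\qquad\sum_{i\ne j}\|\partial_i^k\partial_j^{k'}\varphi(T)\|\lesssim n.\tag{8}$$

PROOF OF LEMMA 3 Split the rows into $L+2$ groups, each $8K$-regular and of size at least $N/(2L+4)$. By Hoeffding's inequality, a random assignment achieves this with positive probability. Let $I$ be the union of any two groups. It suffices to treat derivatives in rows belonging to $I$.

Condition on the set of columns of $G$ that $\Pi$ assigns to each group. Divide the noise into $L$ independent parts of level $1/(N\sqrt L)$, one for each group outside $I$. Then
$$\Psi=\Psi_I+\Psi_1+\dots+\Psi_L,\qquad\Psi_I=N^{-1/2}\sum_{i\in I}g_it_i^\top,$$
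where $g_i$ is the column assigned to row $i$. These terms use disjoint columns, independent permutations and independent noise. Lemma 2(i) applies to each $\Psi_h$. Denote its score by $S_h$.

Given $G$ and $\Psi_I$, the expectation of $F$ is a convolution of $F$ with the densities of $\Psi_1,\dots,\Psi_L$. To take $k$ derivatives in $\Psi_I$, integrate by parts once in each of the first $k$ densities. For fixed coefficients $c_{i_1\dots i_k}$ indexed by $I^k$ and fixed coordinates $b_1,\dots,b_k\le r$, this gives
$$\Big|\sum c_{i_1\dots i_k}\frac{\partial^k\varphi(T)}{\partial T_{i_1b_1}\cdots\partial T_{i_kb_k}}\Big|\le N^{-k/2}\,\mathbb E\big|\langle\Theta,\ S_1e_{b_1}\otimes\dots\otimes S_ke_{b_k}\rangle\big|,$$
where $\Theta=\sum c_{i_1\dots i_k}\,g_{i_1}\otimes\dots\otimes g_{i_k}$.

With $G$ random again, $\Theta,S_1,\dots,S_k$ are independent. By Lemma 2, $S_he_{b_h}$ is a uniform unit vector $\omega_h\in\mathbb R^n$ times an independent length of mean $\lesssim\sqrt n$. Since $\mathbb E_\omega\langle\Theta,\omega_1\otimes\dots\otimes\omega_k\rangle^2=n^{-k}\|\Theta\|^2$, the last display is
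$$\lesssim N^{-k/2}\,\mathbb E\|\Theta\|.\tag{9}$$
Taking a single nonzero coefficient proves the first assertion.

For $|c_i|\le1$ we have
$$\mathbb E\Big\|\sum_ic_ig_i^{\otimes k}\Big\|^2\le\Gamma_k:=\sum_{i,j}\mathbb E\langle g_i,g_j\rangle^k\le C\big(Nn^k+N^2n^{k/2}\,\mathbf 1_{k\text{ even}}\big),$$
where every summand of $\Gamma_k$ is nonnegative. Checking $k=2$, odd $k$ and even $k\ge4$ separately gives $N^{-k/2}\Gamma_k^{1/2}\le C(w_k+q)$. Choosing the $c_i$ to be the signs of the derivatives in (9) proves the first bound in (8).

For the second, color the indices independently red or blue. A sum over $i\ne j$ is four times the average of the corresponding sums over red $i$ and blue $j$. For each coloring and $|c_{ij}|\le1$, independence gives
$$\mathbb E\Big\|\sum_{i\text{ red},\,j\text{ blue}}c_{ij}\,g_i^{\otimes k}\otimes g_j^{\otimes k'}\Big\|^2\le\Gamma_k\Gamma_{k'}.$$
Thus (9) yields the bound $(w_k+q)(w_{k'}+q)\lesssim n$. ∎

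We now prove (7). For $0\le\theta\le1$, let $T$ have independent rows, with $t_i=u_i'$ with probability $\theta$ and $t_i=u_i$ otherwise. Let $T^{i\to a}$ denote $T$ with row $i$ replaced by $a$, and put $\chi_i(a)=\varphi(T^{i\to a})-\varphi(T^{i\to0})$. Then
$$\frac{d}{d\theta}\mathbb E\varphi(T)=\mathbb E\sum_i\big[\chi_i(u_i')-\chi_i(u_i)\big].\tag{10}$$

The covariance of a mixture dominates the corresponding mixture of covariances. By Hoeffding's inequality, $T$ is therefore $2K$-regular except with probability $e^{-\Lambda}$. The exceptional event contributes at most $2Ne^{-\Lambda}$ to (10).

Fix a $2K$-regular outcome. It remains $4K$-regular when two rows are moved within the ball of radius $K$. Expand the derivatives below around $T$ up to total order $L$. Lemma 3 bounds both the coefficients and the remainders, and $q^{L/2}\le N^{-2}$. Since $w_k$ is nonincreasing, we get
$$\sum_j\|\partial_j^\ell\varphi(T^{j\to0})\|\lesssim w_\ell+q\quad(1\le\ell<L),\qquad\sum_{i\ne j}\beta_{ij}\lesssim n,\tag{11}$$
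where $\beta_{ij}=\sup_{\|a\|,\|b\|\le K}\|\partial_i\partial_j\varphi(T^{i\to a,\,j\to b})\|$.

Display only the arguments in positions $i,j$. The symmetry of $\varphi$ gives
$$\chi_j(a)-\chi_i(a)=\varphi(a,t_i)-\varphi(0,t_i)-\varphi(a,t_j)+\varphi(0,t_j).$$
This mixed difference is $\lesssim\beta_{ij}$ in absolute value for $\|a\|\le K$. By (11), replacing every $\chi_i$ in (10) by the average $N^{-1}\sum_j\chi_j$ costs $\lesssim n/N$. After this replacement, Taylor expansion at zero turns the sum into
$$\sum_j\frac1N\sum_i\big[\chi_j(u_i')-\chi_j(u_i)\big]=\sum_{\ell=1}^{L-1}\frac1{\ell!}\sum_j\big\langle\partial_j^\ell\varphi(T^{j\to0}),\ m_\ell(U')-m_\ell(U)\big\rangle+\mathcal R,$$
with $|\mathcal R|\lesssim Nq^{L/2}\le1/N$. By (11), the right side is $\lesssim D+q$ in absolute value. Integrating (10) over $\theta$ proves (7). ∎

### B. Proof of Theorem 1(b) and (c)

Since $AA^+=I$, Algorithm 1 computes $\widehat\Psi=\Phi\widehat U/\sqrt N$, where $\widehat U=U+\Xi$.

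For (b), Markov's inequality gives $\|\Xi\|\le1/N$ except with probability $N^3\rho^2\le1/N$. Condition on such a $\Xi$. Then $\|m_\ell(\widehat U)-m_\ell(U)\|\lesssim1/N$ for $\ell<L$. The estimate $\widehat m_2$ has mean $m_2(\widehat U)$ and mean squared error $\lesssim1/n$.

For $\ell\ne2$, the estimate is symmetric in the columns of $G$, so we may replace $G$ by $\Phi$. Put
$$\zeta_{aib}=\Phi_{ai}\widehat\Psi_{ab}-\widehat U_{ib}/\sqrt N.$$
These variables are centered and independent for different $a$, which gives $\mathbb E\widehat m_\ell=m_\ell(\widehat U)$. The Gaussian fourth-moment formula gives
$$\mathbb E\,\zeta_{aib}\zeta_{ajb}=\big(\delta_{ij}\|\widehat Ue_b\|^2+\widehat U_{ib}\widehat U_{jb}\big)/N.$$

Fix an entry of $\widehat m_\ell$ and a tuple $a_1<\dots<a_\ell$, and expand the product in the variables $\zeta$. A term with $h\ge1$ such factors has the form $N^{h/2-1}\sum_ic_i\prod\zeta$ with $|c_i|\lesssim1$. Its second moment is $\lesssim N^{h-2}(N+N^{2-h})\lesssim N^{h-1}$.

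Terms that use different sets of rows are orthogonal. There are at most $n^h$ sets of size $h$, and each occurs in a fraction $O(n^{-h})$ of the tuples. Hence
$$\mathbb E\|\widehat m_\ell-m_\ell(\widehat U)\|^2\lesssim\sum_{h=1}^{\ell}\frac{N^{h-1}}{n^h}\lesssim w_\ell^{-2}.$$
The same bounds hold under $U'$. We may assume $D\ge1$. Then some $\ell<L$ satisfies $w_\ell\|m_\ell(U)-m_\ell(U')\|\ge D/(2L)$. Choose the candidate whose moment is nearer to $\widehat m_\ell$. Chebyshev's inequality proves (b).

For (c), let $V$ attain the minimum in Definition 4, and let $j=\dim V$. Consider the differences $u_i-u_{i'}$ that are orthogonal to $V$. Their orthogonal complement contains $V$ and has the same value of $\mathrm{Orb}$, so it equals $V$ by minimality. By Cramer's rule, $V$ has an integer basis $J\in\mathbb Z^{r\times j}$ with $\log\|J\|\le Cr\log N$.

Accept $U$ if some permutation matrix $\Pi$ satisfies
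$$\|(\widehat\Psi-G\Pi U/\sqrt N)J\|\le\rho N\|J\|.$$
Since $\mathbb E\|\Phi\Xi/\sqrt N\|^2=n\rho^2$, we have $\|\Phi\Xi/\sqrt N\|\le\rho N$ except with probability $1/N$. On this event the test accepts under $U$. Under $U'$, acceptance on this event requires
$$\|\Phi(U'-\Pi U)J/\sqrt N\|\le2\rho N\|J\|\tag{12}$$
for some $\Pi$.

By hypothesis, $(U'-\Pi U)J$ has rank $j$. It becomes an integer matrix after multiplication by $QQ'$, where $Q,Q'$ are the two denominators. The matrix in (12) therefore has independent Gaussian rows whose covariance has determinant at least $(NQ^2Q'^2)^{-j}$. Bounding its density shows that (12) has probability at most $\rho^{nj}e^{o(\Lambda)}$.

There are $e^{jH(U)}$ distinct matrices $\Pi UJ$. The union bound gives $e^{-\varepsilon jH(U)+o(\Lambda)}$, which is at most $1/N$ by (5). ∎

**Remark 1** *For the worst admissible noise, giving $G$ to the adversary is no concession. Append $N$ points with zero coefficients, whose block of $Z$ is $\lambda$ times an independent uniform permutation matrix. This leaves $\sigma$ and $\rho$ unchanged. As $\lambda\to\infty$, the new columns of $Y/\lambda$ converge to a copy of $G$. By lower semicontinuity of total variation, (b) and (c) then hold for an adversary who sees only $Y$.*

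### C. Complexity Analysis

Step I of Algorithm 1 takes $\mathcal O(nMr)$ arithmetic operations. In Step II, the sum over increasing tuples can be updated one row at a time by keeping the partial sums of every order. This takes $\mathcal O(\ell nNr^\ell)$ operations. Thus the moments that leak can be extracted efficiently, whereas Theorem 1(a) holds against unlimited computation. The test in part (c) is an exhaustive search, and we make no claim about its efficiency.

## IV. CONSEQUENCES AND EXAMPLES

### A. Secure and Exact Outlier Detection

The guarantee is compatible with exact OD. We illustrate this with the thresholding detector of Heckel and Bölcskei [17], which declares a point an outlier if its absolute cosine with every other point is small.

**Corollary 2** *Consider the standard regime with $n=\lfloor\sqrt N\rfloor$ and $M\le\exp(N^{1/2-\varepsilon})$. Suppose that the outliers are isotropic Gaussian vectors, independent of each other and of the inliers. Suppose also that, with probability $1-o(1)$, every inlier has absolute cosine at least a constant $\delta>0$ with another inlier. Then thresholding the sketch at $\delta/2$ identifies exactly the outliers with probability $1-o(1)$. At the same time, $\mathrm{Adv}(U,U')\lesssim N^{-1/4}$ for all $K$-regular $U,U'$ whose clean datasets have equal Gram matrices and column sums.*

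PROOF OF COROLLARY 2 Apply concentration on the sphere to the outliers, and the Johnson–Lindenstrauss bound to the normalized points and their pairwise sums and differences. Except with probability $\mathcal O(M^2e^{-c_1\delta^2n})$, where $c_1>0$ is universal, all raw cosines involving an outlier are at most $\delta/4$ in absolute value, and projection changes every cosine by at most $\delta/8$. This proves correctness. Theorem 1(a) applies with $D\lesssim w_3\le N^{-1/4}$. ∎

### B. Examples

Let $r=1$, fix $k\ge2$, and let $2^k$ divide $N$. Give $U$ the even gray levels $j\in\{0,\dots,k+1\}$, with frequencies $2^{-k}\binom{k+1}{j}$. Give $U'$ the odd levels by the same formula. The first $k$ moments agree and the next one differs. Although the two images share no gray level, they are indistinguishable for $n\ll N^{k/(k+1)}$ and distinguishable for $n\gg N^{k/(k+1)}$, throughout the common range of Theorem 1(a) and (b). Every threshold is therefore attained.

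For one image with a fixed number of gray levels and histogram entropy $h$, Stirling's formula gives $H=Nh+\mathcal O(\log N)$. A balanced binary image is thus protected up to $M=4^{(1+o(1))N/n}$. If $r$ is fixed and no $r+1$ rows of a digital basis lie in an affine hyperplane, then $N!/r^N\le\mathrm{Orb}(V)\le N!$ for every nonzero $V$. In this case the protection ends at
$$\log M=(2+o(1))\frac{N\log N}{nr}.$$

For scale, the face experiment in [1] has $N=32256$ and reports accurate detection at $n=800$, while $N^{2/3}\approx1013$. Our constants are not explicit, so this comparison does not certify that experiment.

## V. CONCLUSION

We have determined what a reused Gaussian projection reveals about an incoherent union of subspaces under exchangeable noise. The compressed dimension decides which pixel moments leak, and the entropy of the subspaces decides for how many data points nothing else leaks. Both thresholds are sharp, and the protection persists after the columns of the key have been recovered. The result does not cover signal-dependent noise, subspaces concentrated on a few pixels, or an adversary who holds raw images together with their projections.
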